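\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Ast}{\mathop{\mbox{\Large$\ast$}}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
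\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Bayes-Optimal Bethe Hessian Recovery on Locally Tree-Like Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a weighted Bethe Hessian, followed by belief propagation, comes arbitrarily close to Bayes-optimal accuracy in the two-community censored block model on every bounded-degree expander sequence that converges locally to a tree. The graph is deterministic and need not be regular. The edge noise levels are known and bounded away from the two extremes, but are otherwise arbitrary. The algorithm runs in polynomial time and approximates the posterior correlation matrix in normalized Frobenius norm. We express the optimal overlap and the mutual information in terms of the limiting tree. The formula for the mutual information needs no expansion.

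There are two main ingredients. First, on every bounded-degree unimodular tree, the distributional belief propagation recursion has at most one nontrivial invariant fixed point. Second, on a locally tree-like graph with independent subcritical edge weights, the Bethe Hessian is asymptotically nonnegative on bounded vectors whenever the Bethe Hessian of the mean weights is.
\end{abstract}

\section{Introduction}

In the censored block model, also called $\mathbb Z_2$ synchronization, each vertex of a known graph carries a hidden sign, and each edge reports a noisy product of the signs at its ends \cite{ABBS}. When degrees are bounded, a positive fraction of the labels will be guessed wrongly by any method. The basic questions are how small this fraction can be, and whether an efficient algorithm attains it.

On random graphs, statistical physics predicts that both questions are answered by belief propagation on the limiting tree \cite{DKMZ}. For the symmetric two-community stochastic block model, this prediction has been proved in two stages. Mossel, Neeman, and Sly \cite{MNS} showed that a weakly correlated partition can be improved to an optimal one, provided that noise at the leaves of the tree does not affect reconstruction of the root. They verified this condition at large signal strength. After progress in \cite{ACGP}, Yu and Polyanskiy \cite{YP} verified it at all signal strengths for regular and Galton--Watson trees. Optimal accuracy in the block model under corruptions is studied in \cite{HHMRS}.

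A natural source for the initial partition is the Bethe Hessian
\[
(t^2-1)I+D_G-tA_G,
\]
where $A_G$ and $D_G$ are the adjacency and degree matrices. It was proposed for the block model in \cite{SKZ} and for the censored model in \cite{SKLZ}, and was analyzed in \cite{MRW,SZ,DM1}. Dong and McKenzie \cite{DM2} recently proved that its outlier eigenvectors achieve weak recovery down to the Kesten--Stigum threshold. They describe these eigenvectors by messages on the Poisson tree with Green's function weights, and suggest that the description should carry over to other models.

These guarantees use the randomness of the graph. In a synchronization problem, however, the measurement graph is usually given. For deterministic graphs, information percolation provides impossibility results \cite{AB,PW}. Efficient algorithms with optimality guarantees are known on amenable graphs and lattices in the presence of side information \cite{EM,ElA}. The spectral transition is known on regular graphs whose degree exceeds a power of $\log n$ \cite{BCSH}. In this work we treat bounded-degree expanders with few short cycles, with no side information. The precise statements are Theorems~\ref{thm:main} and~\ref{thm:info}.

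\begin{thm}[Informal]
Consider the censored block model on bounded-degree expanders converging locally to a tree, with known flip probabilities bounded away from $0$ and $1/2$. The optimal overlap is that of an estimator which is told all true labels far from the vertex it is labeling. A polynomial-time algorithm based on the Bethe Hessian attains this overlap up to any fixed error.
\end{thm}

The first difficulty is that the limit can be an arbitrary unimodular tree. Its branches need not be independent or identically distributed, so there is no single recursive distributional equation to study. The messages can also be arbitrarily weak on parts of the tree, which obstructs a contraction argument in a uniform metric. We measure a family of messages by the scalar
\[
\cT=\E\sum_{\{v,w,z\}}q_vq_wq_z ,
\]
where the sum is over triples of neighbors of the root, and $q_v$ is the second moment of the message arriving from $v$. This is an analogue of the density of trifurcations in the argument of Burton and Keane \cite{BK}. The linearized recursion is symmetric for a pairing given by mutual information. Together with mass transport, this shows that $\cT$ is insensitive both to noise at the boundary and to the deletion of a few edges. It follows that belief propagation forgets the quality of its initialization.

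The second difficulty is to produce that initialization. Correlation with the labels is not enough, since belief propagation needs messages that are conditionally independent and have known laws. On a random graph these come from resampling and the symmetry of the vertices. Here we obtain them from a description of the eigenvector in the manner of \cite{DM2}. Across each edge, the informative eigenvector splits into two messages, each depending approximately on the noise on its own side. We choose Green's function weights that place this eigenvector at an isolated zero eigenvalue.

It remains to exclude competing eigenvectors. For unbiased random signs, the trace method does this under a condition on cycles at a radius growing with $n$ \cite{MOP}. Local convergence gives no such rate, and our signs are biased. We use the fact that, on a tree, the inverse of the Bethe Hessian is an affine function of each edge weight. If the weights are revealed along a martingale, the inverse is therefore nearly a martingale, and positivity passes from the mean weights to the random ones. Short cycles can still create localized eigenvectors. The algorithm avoids these by bounding the entries of its solution in a semidefinite program. A related idea is used for robust recovery in \cite{MRW}.

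\section{Main Results}

\subsection{The Censored Block Model}

Fix $\Delta$ and $0<\theta_-\le\theta_+<1$. Let $G_n=([n],E)$ be a deterministic graph of maximum degree at most $\Delta$, with a \emph{strength} $\theta_e\in[\theta_-,\theta_+]$ on each edge. The labels $\sigma\in\{\pm1\}^n$ are uniform, and we observe
\[
Y_{uv}=\sigma_u\sigma_vZ_{uv},\qquad uv\in E.
\]
The $Z_e$ are independent signs with $\E Z_e=\theta_e$, independent of $\sigma$. We write $\ov(\sigma,\wh\sigma)\deq|\langle\sigma,\wh\sigma\rangle|/n$, and we use two assumptions.
\begin{enumerate}
\item[(A1)] The marked graph $(G_n,\theta)$, rooted at a uniform vertex, converges locally to a random marked tree $(T,o)$.
\item[(A2)] There is $\lambda_0>0$ such that $\sum_{uv\in E}(z_u-z_v)^2\ge\lambda_0\|z\|^2$ for all $n$ and all $z\perp\mathbf 1$.
\end{enumerate}

A local limit is \emph{unimodular}: it satisfies the mass transport principle $\E\sum_vf(T,o,v)=\E\sum_vf(T,v,o)$ for nonnegative measurable $f$. In particular, a property that holds almost surely at the root holds almost surely at every vertex \cite[Lemma 2.3]{AL}. Additional marks are called \emph{invariant} if the tree with these marks is still unimodular.

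Our benchmark is the estimator that knows all labels at distance $R$ or more,
\[
M_u^R\deq\E\big[\sigma_u\mid Y,\ (\sigma_v)_{\dist(u,v)\ge R}\big].
\]
For the same model on $T$, the backward martingale $M_o^R$ has a limit, which we call $\sM$.

\subsection{Channels}

A \emph{channel} is a symmetric probability measure $a$ on $[-1,1]$, regarded as the law of the posterior mean of a uniform sign. We write $a(\phi)=\int\phi\,da$, and $[\beta]$ for the uniform law on $\{\pm\beta\}$. Thus $[0]$ is the trivial channel and $[1]$ is the perfect one. For $\lambda\in[0,1]$, define
\[
(\lambda\circ a)(\phi)\deq\int\phi(\lambda x)\,a(dx),\qquad
(a*b)(\phi)\deq\iint(1+xy)\,\phi\Big(\frac{x+y}{1+xy}\Big)a(dx)\,b(dy).
\]
The first operation passes an observation across an edge of strength $\lambda$. The second combines two conditionally independent observations, and is commutative and associative with unit $[0]$. We write $a\preceq b$ if $a(\phi)\le b(\phi)$ for all smooth even convex $\phi$.

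For channels $\mu_{u\to v}$ indexed by directed edges, the belief propagation recursion is
\[
(\cQ\mu)_{u\to v}\deq\Ast_{z\sim u,\,z\ne v}\theta_{uz}\circ\mu_{z\to u}.
\]
We write $(\cQ\mu)_u$ for the same product over all neighbors of $u$. If the ball of radius $R$ around $u$ is a tree, then $M_u^R$ has law $(\cQ^R[1])_u$. The iterates $\cQ^k[1]$ decrease to the largest fixed point of $\cQ$. On $T$ we denote this fixed point by $\nu$.

\subsection{The weighted Bethe Hessian}

For edge weights $w\in(-1,1)^E$, define $H(w)$ by
\[
H(w)_{uu}\deq1+\sum_{v\sim u}\frac{w_{uv}^2}{1-w_{uv}^2},\qquad
H(w)_{uv}\deq-\frac{w_{uv}}{1-w_{uv}^2}\quad(uv\in E),
\]
with all other entries zero. For $w\equiv1/t$, this is the usual Bethe Hessian divided by $t^2-1$. Products of weights are taken edge by edge.

\begin{dfn}
Weights $c\ge0$ on $G_n$ are \emph{subcritical} if there are $c_*,\rho<1$ and $C$, independent of $n$, such that $c_e\le c_*$ and
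\[
\sum_{\gamma}\prod_{e\in\gamma}c_e^2\le C\rho^r\qquad\text{for all $u$ and $r$},
\]
where $\gamma$ ranges over the non-backtracking walks of length $r$ from $u$.
\end{dfn}

\begin{dfn}
A family of vectors is \emph{flat} if for every $\eps>0$ there is $K$ such that each member of length $n$ is within Euclidean distance $\eps\sqrt n$ of $[-K,K]^n$. A family of matrices is \emph{tame} if for every $\eps>0$ there is $K$ such that each member is within operator norm $\eps$ of a matrix with absolute row and column sums at most $K$. For symmetric $M$, set
\[
\cN(M)\deq\frac1n\max_{x\in[-1,1]^n}\big(-x^\tp Mx\big).
\]
\end{dfn}

Tame families are closed under sums and products, and they map flat families to flat families. By polynomial approximation, a fixed continuous function of a symmetric tame family is tame. If $\|M\|$ is bounded and $\cN(M)\to0$, then
\begin{equation}\label{eq:flatpos}
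x^\tp Mx\ge-o(n),\qquad \langle M,X\rangle\ge-o(n),
\end{equation}
uniformly over $x$ in a flat family and over $X\succeq0$ with diagonal bounded by a constant. The first bound follows by truncating $x$, and the second by truncating a Gaussian vector with covariance $X$.

\subsection{Our result}

\begin{thm}[Optimal recovery]\label{thm:main}
Assume (A1) and (A2). Then
\[
\lim_{n\to\infty}\sup_{\wh\sigma}\E\ov(\sigma,\wh\sigma)=\E|\sM|,\qquad
\lim_{n\to\infty}\frac1{n^2}\E\big\|\sigma\sigma^\tp-\E[\sigma\sigma^\tp\mid Y]\big\|_\F^2=1-(\E\sM^2)^2,
\]
where the supremum is over all estimators $\wh\sigma(Y)\in\{\pm1\}^n$.

For every $\eps>0$ there is a randomized polynomial-time algorithm, with constants depending on $\eps$ and on the sequence, which maps $(G_n,\theta,Y)$ to $\wh m\in[-1,1]^n$ such that, for all large $n$,
\begin{equation}\label{eq:main}
\frac1{n^2}\E\big\|\wh m\wh m^\tp-\E[\sigma\sigma^\tp\mid Y]\big\|_\F^2\le\eps,
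\qquad
\E\ov(\sigma,\sgn\wh m)\ge\E|\sM|-\eps.
\end{equation}
For some $\eps'>0$, the first bound still holds if an adversary flips $\eps'n$ of the signs given to the algorithm.
\end{thm}

\begin{remark}
For constant strength $\theta$, it is shown in \cite{EKPS} that $\sM$ is nontrivial on trees with branching number greater than $\theta^{-2}$, and vanishes on trees with branching number less than $\theta^{-2}$. Theorem~\ref{thm:main} needs no separation from this threshold. For example, at each $\theta\in(0,1)$, all locally tree-like $d$-regular expanders have the same optimal overlap as the random $d$-regular graph. Two disjoint copies of one graph show that some assumption such as (A2) is needed.
\end{remark}

Let $\iota(x)\deq\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. Let $\sM_\eta$ be the posterior mean of $\sigma_o$ on $T$, given $Y$ and the labels on a random set that contains each non-root vertex independently with probability $\eta$.

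\begin{thm}[Mutual information]\label{thm:info}
Under (A1) alone,
\[
\lim_{n\to\infty}\frac1nI(\sigma;Y)=\int_0^1\E\,\iota(\sM_\eta)\,d\eta.
\]
\end{thm}

The two ingredients of Theorem~\ref{thm:main} are as follows.

\begin{thm}[Uniqueness]\label{thm:unique}
Let $(T,o)$ be a unimodular tree with degrees at most $\Delta$ and strengths in $[\theta_-,\theta_+]$. Let $\mu$ be an invariant family of channels.
\begin{enumerate}
\item If $\mu_{u\to v}\ne[0]$ whenever $\nu_{u\to v}\ne[0]$, then almost surely $\cQ^k\mu\to\nu$ weakly on every directed edge.
\item If $\cQ\mu=\mu$, then almost surely either $\mu\equiv[0]$ or $\mu=\nu$.
\end{enumerate}
\end{thm}

\begin{thm}[Comparison]\label{thm:compare}
Let $G_n$ have bounded degrees, and suppose that for each $r$ all but $o(n)$ balls of radius $r$ are trees. Let $w_e$ be independent with $|w_e|\le c_e$, where $c$ is deterministic and subcritical. Let $W$ be deterministic, symmetric, and tame, with $\|W\|_\F^2=o(n)$. Then
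\[
\cN\big(H(\E w)+W\big)\to0\quad\Longrightarrow\quad\cN\big(H(w)+W\big)\xrightarrow{\mathbb P}0.
\]
\end{thm}

Section~\ref{sec:boundary} proves Theorem~\ref{thm:unique}. Section~\ref{sec:green} constructs the weights, and Section~\ref{sec:compare} proves Theorem~\ref{thm:compare}. Section~\ref{sec:fields} combines these two to identify the informative eigenvector. Section~\ref{sec:recovery} gives the algorithm and proves Theorems~\ref{thm:main} and~\ref{thm:info}. Throughout, $C,\kappa,\kappa_0,\kappa_1,\dots$ are positive constants independent of $n$, and $C$ may change from line to line.

\section{Boundary messages}\label{sec:boundary}

In this section $(T,o)$ is unimodular with degrees at most $\Delta$. We allow strengths in $[0,\theta_+]$, so that edges can be deleted.

\subsection{Calculus of channels}

For convex $\phi$, the function $x\mapsto(1+xy)\phi(\frac{x+y}{1+xy})$ is convex. Hence $*$ preserves $\preceq$, as does $\circ$. Also $\lambda\circ a$ is increasing in $\lambda$, and $[0]\preceq[a(|x|)]\preceq a\preceq[1]$. Monotone sequences of channels converge, because their even moments do. If $a\preceq b$ and $a(x^2)=b(x^2)$, then $a=b$, since $Cx^2\pm\phi$ is convex for large $C$.

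If $X,X'$ are the squares of independent samples from $a,b$, then averaging over signs gives
\begin{equation}\label{eq:second}
1-(a*b)(x^2)=\E\frac{(1-X)(1-X')}{1-XX'}\ge\big(1-a(x^2)\big)\big(1-b(x^2)\big).
\end{equation}
In particular, second moments are subadditive under $*$. The next lemma is due to Evans, Kenyon, Peres, and Schulman \cite{EKPS}, and is also the starting point of \cite{YP}.

\begin{lemma}\label{lem:stringy}
For $\lambda\in[0,1]$, we have $\lambda\circ(a_1*\dots*a_d)\preceq(\lambda\circ a_1)*\dots*(\lambda\circ a_d)$.
\end{lemma}

\begin{proof}
By induction and linearity, it suffices to treat $a_1=[p]$ and $a_2=[q]$ with $1>p\ge q\ge0$. On both sides, $|x|$ has mean $\lambda p$. It takes the values $\lambda\frac{p\pm q}{1\pm pq}$ on the left and $\lambda\frac{p\pm q}{1\pm\lambda^2pq}$ on the right. The second pair encloses the first, which gives the convex order.
\end{proof}

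Both operations extend multilinearly to even distributions with compact support in $(-1,1)$. We extend $\preceq$ to these by the same definition. The relation $a\succeq0$ is preserved by $\lambda\circ$ and by $*$ with a channel, and it implies that all even moments of $a$ are nonnegative. Define
\[
(\cS a)(\phi)\deq a(x\phi'),\qquad
\langle a,b\rangle\deq\sum_{j\ge1}\frac{a(x^{2j})\,b(x^{2j})}{2j(2j-1)}.
\]
Then $s\frac{d}{ds}(s\circ a)=\cS(s\circ a)$ and $(\cS a)(x^{2j})=2j\,a(x^{2j})$. For every channel, $\cS a\succeq0$.

The Taylor series of $\iota$ gives $\langle a,b\rangle=\iint\iota(xy)\,a(dx)b(dy)$. For channels, this is the mutual information between the two observations. The chain rule therefore gives the duality rule of coding theory \cite{RU},
\[
(a*b)(\iota)=a(\iota)b(1)+a(1)b(\iota)-\langle a,b\rangle,
\]
which extends by linearity. If $a',a''$ have total mass zero and $r$ is a channel, it follows that
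\begin{equation}\label{eq:symmetry}
\langle a'*r,a''\rangle=-(a'*r*a'')(\iota)=\langle a''*r,a'\rangle.
\end{equation}

\begin{lemma}\label{lem:defect}
Let $a_1,\dots,a_d$ be channels supported in $[-\theta_+,\theta_+]$, with $d\le\Delta$. Put
\[
\cK(a_1,\dots,a_d)\deq\cS(a_1*\dots*a_d)-\sum_i(\cS a_i)*\Ast_{j\ne i}a_j.
\]
Then $\cK\succeq0$, and $\cK(x^2)\ge C^{-1}a_i(x^2)a_j(x^2)$ for all $i\ne j$.
\end{lemma}

\begin{proof}
The two sides of Lemma~\ref{lem:stringy} agree at $\lambda=1$. Comparing their derivatives there gives $\cK\succeq0$. For the second claim take $i=1$, and let $r=a_2*\dots*a_d$. Then
\[
\cK(a_1,\dots,a_d)=\cK(a_1,r)+a_1*\cK(a_2,\dots,a_d)\succeq\cK(a_1,r).
\]
Differentiating the identity in \eqref{eq:second}, with $X,X'$ taken from $a_1,r$, gives
\[
\cK(a_1,r)(x^2)=\E\frac{4XX'(1-X)(1-X')}{(1-XX')^2}.
\]
Both $X$ and $X'$ are at most $\tanh^2(\Delta\artanh\theta_+)<1$, and $r(x^2)\ge a_j(x^2)$.
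\end{proof}

\subsection{The trifurcation density}

\begin{dfn}
For an invariant family $\mu$, put $q_v=(\theta_{ov}\circ\mu_{v\to o})(x^2)$ and
\[
\cT(\mu)\deq\E\sum_{\{v,w,z\}}q_vq_wq_z,
\]
where the sum is over sets of three neighbors of $o$. A directed edge $u\to v$ is \emph{live} if $\theta_{uv}\circ\nu_{u\to v}\ne[0]$. Its \emph{predecessors} are the edges $z\to u$ with $z\ne v$.
\end{dfn}

\begin{lemma}\label{lem:rigid}
If $T$ has a live edge, then it has an edge that is live in both directions. If $\mu$ is an invariant fixed point with $\cT(\mu)=\cT(\nu)$, then $\mu=\nu$ almost surely.
\end{lemma}

\begin{proof}
An edge of positive strength is live exactly when it has a live predecessor. Trace a live edge backward. If the live predecessor were unique for $k$ steps, the second moment of the message would be at most $\theta_+^{2k}$. Hence we eventually reach an edge with at least two live predecessors. Call its tail the \emph{first branch point}. Each of these predecessors is live in both directions, which proves the first claim.

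For the second claim, note that $\mu\preceq\nu$. Call $u\to v$ \emph{settled} if $\theta_{uv}\circ\mu_{u\to v}=\theta_{uv}\circ\nu_{u\to v}$. An edge is settled if it is not live, or if all its predecessors are settled. Since $\cT(\mu)=\cT(\nu)$, almost surely every vertex that receives at least three live edges receives only settled edges.

Suppose $u\to v$ is live in both directions. Its first branch point then receives a third live edge from the side of $v$, so $u\to v$ is settled. For a general live edge, the live predecessors at its first branch point are live in both directions. They are therefore settled, and so is the edge. Thus $\cQ\mu=\cQ\nu$.
\end{proof}

For an invariant set $\sB$ of edges, let $|\sB|$ be the expected number of its edges at $o$. A subscript $\sB$ on $\cQ$, $\nu$, or $\cT$ means that the strengths on $\sB$ have been set to zero.

\begin{prop}\label{prop:trif}
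There is $C=C(\Delta,\theta_+)$ such that:
\begin{enumerate}
\item $\cT(\nu)-\cT_\sB(\nu_\sB)\le C|\sB|$ for every invariant $\sB$.
\item For $s\in(0,1]$, the iterates $\cQ^k(s\circ\nu)$ increase to $\nu$ almost surely, and
\[
\sum_{k\ge0}\big[\cT(\nu)-\cT(\cQ^k(s\circ\nu))\big]\le C\log(1/s).
\]
\end{enumerate}
\end{prop}

\begin{proof}
We treat two families indexed by $s\in(0,1]$ together. For (1), multiply the strengths on $\sB$ by $s$ and take $\mu^0=[1]$. For (2), take $\sB=\emptyset$ and $\mu^0=s\circ\nu$. In this proof $\theta$ denotes the modified strengths. Let $\mu^k$ be the iterates, let $\cT_k$ be their trifurcation density, and put $a_v^k=\theta_{ov}\circ\mu^k_{v\to o}$. A dot denotes $s\frac d{ds}$. Then
\begin{equation}\label{eq:linearized}
\dot a_v^k=\theta_{ov}\circ\dot\mu^k_{v\to o}+\mathbf 1_{\{ov\in\sB\}}\cS a^k_v,
\qquad
\dot\mu^{k+1}_{o\to v}=\sum_{w\ne v}\dot a_w^k*\Ast_{z\ne v,w}a_z^k.
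\end{equation}
Lemma~\ref{lem:defect} and induction give $0\preceq\dot\mu^k\preceq k\,\cS\mu^k$ in case (1), and $0\preceq\dot\mu^k\preceq\cS\mu^k$ in case (2). These bounds justify the sums and differentiations below.

Let $\cK_v^k=\cK\big((a_w^k)_{w\ne v}\big)$. By \eqref{eq:symmetry} and \eqref{eq:linearized},
\begin{equation}\label{eq:local}
\sum_{v\sim o}\langle\dot\mu^{k+1}_{o\to v},\cS a^k_v\rangle+\sum_{v\sim o}\langle\cK^k_v,\dot a^k_v\rangle
=\sum_{v\sim o}\langle\cS\mu^{k+1}_{o\to v},\dot a^k_v\rangle.
\end{equation}
We take expectations of the three sums. Define
\[
A(k,l)\deq\E\sum_{v\sim o}\langle\dot\mu^k_{o\to v},\cS a_v^l\rangle
=\E\sum_{v\sim o}\sum_{j\ge1}\frac{\dot\mu^k_{o\to v}(x^{2j})\,a_v^l(x^{2j})}{2j-1}\ge0.
\]
The first sum in \eqref{eq:local} has mean $A(k+1,k)$. In the second sum, every term of the pairing is nonnegative. Keeping only $j=1$ and using Lemma~\ref{lem:defect}, its mean is at least $\kappa\dot\cT_k$.

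On the right of \eqref{eq:local}, substitute \eqref{eq:linearized}. Mass transport, which here exchanges $o$ and $v$, gives
\[
\E\sum_{v\sim o}\langle\cS\mu^{k+1}_{o\to v},\theta_{ov}\circ\dot\mu^k_{v\to o}\rangle=A(k,k+1).
\]
The remaining terms have mean at most $Cs^2|\sB|$, since $a^k_v(x^{2j})\le(s\theta_+)^{2j}$ when $ov\in\sB$. Therefore
\begin{equation}\label{eq:balance}
\kappa\dot\cT_k\le A(k,k+1)-A(k+1,k)+Cs^2|\sB|.
\end{equation}

\textbf{Proof of (1).} Here $\mu^k$ decreases in $k$, so $A(k,k+1)\le A(k,k-1)$ for $k\ge1$. Also $A(0,1)=0$. Summing \eqref{eq:balance} gives
\[
\frac\kappa N\sum_{k<N}\dot\cT_k\le Cs^2|\sB|.
\]
Integrate against $ds/s$ over $(0,1]$, and let $N\to\infty$.

\textbf{Proof of (2).} Lemma~\ref{lem:stringy} gives $\cQ(s\circ\nu)\succeq s\circ\nu$, so $\mu^k$ increases to a fixed point. Since $\dot\mu^k(x^{2j})\le2j$, we have $A(0,1)\le C$ and
\[
\sum_{k\ge1}\big[A(k,k+1)-A(k,k-1)\big]
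\le2\,\E\sum_{v\sim o}\sum_{j\ge1}\sum_{k\ge1}(a_v^{k+1}-a_v^{k-1})(x^{2j})
\le4\Delta\sum_{j\ge1}\theta_+^{2j}.
\]
Summing \eqref{eq:balance} now gives $\sum_k\dot\cT_k\le C$. At $s=1$ we have $\cT_k=\cT(\nu)$ for all $k$, so integration against $ds/s$ gives the stated bound. The limiting fixed point has trifurcation density $\cT(\nu)$, and Lemma~\ref{lem:rigid} identifies it with $\nu$.
\end{proof}

\subsection{Uniqueness of the fixed point}

\begin{lemma}\label{lem:support}
Let $P$ be an invariant set of directed edges such that an edge belongs to $P$ if and only if one of its predecessors does. Almost surely, if $P$ is nonempty, then it contains every edge with $\nu_{u\to v}\ne[0]$.
\end{lemma}

\begin{proof}
If a vertex receives an edge of $P$, then so does each of its neighbors. Thus, when $P\ne\emptyset$, every vertex receives one. If $z$ receives exactly one, let $\pi(z)$ be its tail. Mass transport gives $\E|\pi^{-k}(o)|\le1$. Hence, almost surely, $\theta_+^{2k}|\pi^{-k}(u)|\to0$ for every $u$.

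Suppose $u\to v\notin P$. In the branch behind $u$, no edge pointing toward $v$ belongs to $P$, so $\pi$ is the parent map on this branch. Subadditivity of second moments gives $\nu_{u\to v}(x^2)\le\theta_+^{2k}|\pi^{-k}(u)|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For (1), let $\sB_j$ be the set of edges with an orientation such that $\nu_{u\to v}\ne[0]$ and $\mu_{u\to v}(|x|)<1/j$. These sets decrease to the empty set. Outside $\sB_j$ we have $\mu\succeq j^{-1}\circ\nu_{\sB_j}$, and $\cQ_{\sB_j}$ ignores the messages on $\sB_j$. Hence, for $k\ge1$,
\[
\cQ_{\sB_j}^k(j^{-1}\circ\nu_{\sB_j})\preceq\cQ^k\mu\preceq\cQ^k[1].
\]
As $k\to\infty$, the right side tends to $\nu$. The left side tends to $\nu_{\sB_j}$, by Proposition~\ref{prop:trif}(2). As $j\to\infty$, the families $\nu_{\sB_j}$ increase to a fixed point of $\cQ$. Its trifurcation density is $\cT(\nu)$ by Proposition~\ref{prop:trif}(1), so it equals $\nu$. Thus all even moments of $\cQ^k\mu$ converge to those of $\nu$.

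For (2), condition on the event that $\mu$ is not identically trivial. This event does not depend on the root, so unimodularity is preserved. Lemma~\ref{lem:support}, with $P=\{\mu\ne[0]\}$, shows that (1) applies.
\end{proof}

\section{Green's function weights}\label{sec:green}

We return to $G_n$. Given weights $w$ and a vector $x$, define the \emph{messages} $h=h(w,x)$ by
\[
h_{u\to v}\deq\frac{x_u-w_{uv}x_v}{1-w_{uv}^2}.
\]
Direct calculation gives
\begin{equation}\label{eq:messages}
x_u=h_{u\to v}+w_{uv}h_{v\to u},\qquad
(H(w)x)_u=x_u-\sum_{v\sim u}w_{uv}h_{v\to u},\qquad
\frac{\partial\,x^\tp H(w)x}{\partial w_{uv}}=-2h_{u\to v}h_{v\to u}.
\end{equation}

\subsection{Absorbing a diagonal shift}

Let $0<c_e\le c_*<1$, and let $D$ be diagonal. Consider the equations
\begin{equation}\label{eq:chi}
\chi_{u\to v}=D_u+\sum_{z\sim u,\,z\ne v}c_{uz}^2\Gamma_{z\to u}\chi_{z\to u},
\qquad
\Gamma_{u\to v}\deq\frac1{1+(1-c_{uv}^2)\chi_{u\to v}}.
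\end{equation}
For $c\equiv1/t$ and $D=\delta I/(t^2-1)$, this is the Green's function recursion of \cite{DM2}, whose weights are our $\Gamma/t$. Given a solution, set
\[
s_u^2\deq1+D_u+\sum_{z\sim u}c_{uz}^2\Gamma_{z\to u}\chi_{z\to u},\qquad
S\deq\diag(s_u),\qquad
c'_{uv}\deq c_{uv}\sqrt{\Gamma_{u\to v}\Gamma_{v\to u}}.
\]

\begin{lemma}\label{lem:green}
For any solution with $\Gamma>0$ and $s_u^2>0$, and any signs $\xi\in\{\pm1\}^E$,
\begin{equation}\label{eq:normal}
H(c\xi)+D=S\,H(c'\xi)\,S,\qquad c'_{uv}=c_{uv}\Gamma_{u\to v}\,s_u/s_v.
\end{equation}
Moreover:
\begin{enumerate}
\item Suppose $0<\delta\le D_u\le2$. The iterates $\chi^{(k)}$ of \eqref{eq:chi}, started from $\chi^{(0)}=\infty$, decrease geometrically fast to a solution, uniformly in the graph. It satisfies $\delta\le\chi\le C(\Delta,c_*)$ and $c'\le c$, and the weights $\sqrt{cc'}$ are subcritical. If $\phi>0$ and $(H(c)+D)\phi=0$, then $y=S\phi$ satisfies $y_u\ge c'_{uv}y_v$ on every directed edge.
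\item Suppose $c$ is subcritical and $D=-\zeta I$, with $\zeta>0$ small enough. Then there is a solution with $-C\zeta\le\chi\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $s_u^2=1+\chi_{u\to v}+c_{uv}^2\Gamma_{v\to u}\chi_{v\to u}$ and $(1-c^2)\Gamma\chi=1-\Gamma$. Together these give
\[
s_u^2\,\Gamma_{u\to v}=\frac{1-(c'_{uv})^2}{1-c_{uv}^2}.
\]
The right side is symmetric in $u$ and $v$, which gives the formula for $c'$. It also follows that $c'<1$ and
\[
\frac{s_us_vc'_{uv}}{1-(c'_{uv})^2}=\frac{c_{uv}}{1-c_{uv}^2},\qquad
\frac{s_u^2(c'_{uv})^2}{1-(c'_{uv})^2}=\frac{c_{uv}^2\Gamma_{v\to u}}{1-c_{uv}^2}.
\]
The first identity matches the off-diagonal entries in \eqref{eq:normal}. Summing the second over $v$ and adding $s_u^2$ matches the diagonal entries.

\textbf{Proof of (1).} The product $\Gamma\chi$ is increasing in $\chi$, with value $1/(1-c^2)$ at infinity. The iterates therefore decrease to a solution with the stated bounds. Let
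\[
(\mathcal Af)_{u\to v}\deq\sum_{z\ne v}c_{uz}^2\Gamma_{z\to u}f_{z\to u}.
\]
Then $\mathcal A\chi\le\chi-\delta\le(1-\delta/C)\chi$, so $\mathcal A^r\mathbf 1$ decays geometrically in the supremum norm. Since $c_{uz}^2\Gamma_{z\to u}=c_{uz}c'_{uz}s_u/s_z$, and the ratios telescope along a walk, $\sqrt{cc'}$ is subcritical. Subtracting the recursions gives $0\le\chi^{(k+1)}-\chi\le\mathcal A(\chi^{(k)}-\chi)$ for $k\ge1$, which is the geometric convergence.

Finally, we show by induction that $\phi_u\ge c_{uv}\Gamma^{(k)}_{u\to v}\phi_v$. This holds for $\Gamma^{(0)}=0$. Applying the hypothesis to each neighbor $z\ne v$ in the equation for $\phi$ at $u$ gives
\[
\Big(\frac1{1-c_{uv}^2}+\chi^{(k+1)}_{u\to v}\Big)\phi_u\ge\frac{c_{uv}}{1-c_{uv}^2}\,\phi_v,
\]
which is the next case. Let $k\to\infty$ and use \eqref{eq:normal}.

\textbf{Proof of (2).} By subcriticality, $\omega_{u\to v}=1+\sum_{z\ne v}c_{uz}^2\omega_{z\to u}$ has a solution with $1\le\omega\le\omega_*$ for a constant $\omega_*$. Suppose $8\zeta\omega_*^2\le1$ and $-2\zeta\omega\le\chi\le0$. Then $0<\Gamma\le1+4\zeta\omega_*$, and the next iterate is at least
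\[
-\zeta-2\zeta(1+4\zeta\omega_*)(\omega-1)\ge-2\zeta\omega.
\]
The iterates started from zero thus decrease to the required solution.
\end{proof}

\subsection{An isolated zero mode}

For the rest of this section, assume (A1) and (A2), and assume that $\nu$ is nontrivial with positive probability. The next lemma is a form of the relation between reconstruction and capacity in \cite{PP}.

\begin{lemma}\label{lem:capacity}
Let $\chi$ be given by Lemma~\ref{lem:green}(1) with $c=\theta$ and $D=\delta I$. There is $\kappa>0$, independent of $\delta\in(0,1]$, such that for $n\ge n_0(\delta)$ at least $\kappa n$ edges satisfy $\min(\chi_{u\to v},\chi_{v\to u})\ge\kappa$.
\end{lemma}

\begin{proof}
On $G_n$, let $\Lambda^{(k)}=-\log\big(1-(\cQ^k[1])(x^2)\big)$. This is bounded uniformly for $k\ge1$. By \eqref{eq:second},
\[
\Lambda^{(k+1)}_{u\to v}\le\sum_{z\ne v}\psi_{\theta_{uz}^2}(\Lambda^{(k)}_{z\to u}),\qquad
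\psi_p(\Lambda)\deq-\log(1-p+pe^{-\Lambda}).
\]
We have $\psi_p(0)=0$ and $\psi_p'(0)=p$, and $\psi_p''$ is bounded above by a negative constant on the relevant compact range of $(p,\Lambda)$. Hence $\psi_p(\Lambda)\le p\Lambda/(1+\kappa_0\Lambda)$ there, for some $\kappa_0\in(0,1)$. Also $\Lambda^{(1)}\le\chi^{(1)}$, because $-\log(1-p)\le p/(1-p)$. Induction now gives $\chi^{(k)}\ge\kappa_0\Lambda^{(k)}$.

By Lemma~\ref{lem:rigid}, with positive probability some edge at the root of $T$ is live in both directions. Since $\cQ^k[1]\succeq\nu$ on $T$, (A1) gives $\kappa_1>0$ with the following property: for each fixed $k$ and all large $n$, at least $\kappa_1n$ edges have $\Lambda^{(k)}>\kappa_1$ in both directions. Choose $k=k(\delta)$ so that $\chi^{(k)}-\chi\le\kappa_0\kappa_1/2$.
\end{proof}

We will use the following consequence of expansion twice. Suppose $f>0$, the ratio $f_u/f_v$ is bounded on edges, and a fixed positive fraction of the entries of $f$ lie in $[1/C,C]$. By (A2), the empirical variance of $\log f$ is bounded. The last hypothesis then bounds its mean, so
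\begin{equation}\label{eq:log}
\sum_u(\log f_u)^2\le Cn.
\end{equation}

\begin{prop}\label{prop:weights}
For all large $n$ there are subcritical weights $c\ge1/C$ and a flat vector $y>0$ with $\|y\|^2=n$ such that, with $m=\theta c$,
\[
H(m)y=0,\qquad H(m)+\tfrac1nyy^\tp\succeq C^{-1}I,\qquad h(m,y)\ge0,\qquad\sum_u(\log y_u)^2\le Cn.
\]
They can be computed from $(G_n,\theta)$ in polynomial time, to inverse polynomial precision.
\end{prop}

\begin{proof}
Let $\alpha>0$ be small and put $\delta=\alpha^3$. Until $\alpha$ is fixed, constants do not depend on it, and $n$ is large in terms of $\alpha$.

\paragraph{An approximate zero mode.}
Apply Lemma~\ref{lem:green}(1) to $\theta$ and $\delta I$, obtaining $\chi,\Gamma,s$, and $\theta'$. For $t\in[0,1]$, define
\[
m^t\deq\theta\big((1-t)\theta'+t\sqrt{\theta\theta'}\big),\qquad f_u\deq\frac{s_u^2-1}{s_u},\qquad h_{u\to v}\deq\frac{\chi_{u\to v}}{s_u}.
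\]
By \eqref{eq:normal}, $m^0_{uv}h_{v\to u}=\theta_{uv}^2\Gamma_{v\to u}\chi_{v\to u}/s_u$. Hence $f_u=h_{u\to v}+m^0_{uv}h_{v\to u}$, so that $h=h(m^0,f)$. Then \eqref{eq:messages} gives
\[
(H(m^0)f)_u=\delta/s_u>0.
\]
The weights $m^t$ are nondecreasing in $t$. On the edges of Lemma~\ref{lem:capacity}, both messages and $\sqrt{\theta\theta'}-\theta'$ are bounded below. The derivative formula in \eqref{eq:messages} therefore gives
\begin{equation}\label{eq:energy}
f^\tp H(m^t)f\le(C\delta-\kappa_2t+Ct^2)\,n.
\end{equation}
We have $f\le C$, and $f\ge1/C$ on a positive fraction of the vertices. Since $h\ge0$, also $f_u\ge m^0_{uv}f_v\ge f_v/C$ on edges. By \eqref{eq:log}, the set $U=\{u:f_u<\alpha\}$ has size at most $Cn/(\log\alpha)^2$.

\paragraph{A spectral gap.}
Let $D=\delta I+\diag(\mathbf 1_U)$ and $M_t=H(m^t)+D$. Since $f>0$ and $H(m^0)f\ge0$, expanding the squares shows that, for every $z$,
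\[
z^\tp M_0z\ge\sum_{uv\in E}\frac{m^0_{uv}f_uf_v}{1-(m^0_{uv})^2}\Big(\frac{z_u}{f_u}-\frac{z_v}{f_v}\Big)^2+\sum_{u\in U}z_u^2+\delta\|z\|^2.
\]
Put $\tilde z_u=z_u/\max(f_u,\alpha)$. On an edge inside $U$, we have $\alpha|\tilde z_u-\tilde z_v|\le|z_u|+|z_v|$. On any other edge, both endpoints satisfy $f_u\ge\alpha/C$ and $\alpha|\tilde z_u-z_u/f_u|\le C|z_u|\mathbf 1_U(u)$. Consequently,
\[
\alpha^2\sum_{uv\in E}(\tilde z_u-\tilde z_v)^2\le C\,z^\tp M_0z.
\]
Apply (A2) on the hyperplane $\sum_u\tilde z_u=0$, and use $\|z\|\le C\|\tilde z\|$. The second smallest eigenvalue then satisfies $\lambda_2(M_0)\ge2\kappa_3\alpha^2$.

\paragraph{Tuning.}
Choose $\kappa_4$ so that $\|M_t-M_0\|\le\kappa_3\alpha^2$ for $t\le t_0\deq\kappa_4\alpha^2$. For these $t$, \eqref{eq:energy} and the bound on $|U|$ give
\[
f^\tp M_tf\le\Big(\frac{C\alpha^2}{(\log\alpha)^2}-\kappa_2t\Big)n.
\]
Fix $\alpha$ so small that the right side is negative at $t_0$, and at most $\kappa_3\alpha^2\|f\|^2/2$ throughout. Since $M_0\succ0$, there is $t\in(0,t_0)$ with $\lambda_1(M_t)=0$. At this $t$ we have $\lambda_2(M_t)\ge\kappa_3\alpha^2$.

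The projection $\phi$ of $f$ onto the kernel of $M_t$ satisfies $\|\phi\|^2\ge\|f\|^2/2$. It is positive by the Perron--Frobenius theorem. It is flat because $f$ is bounded and, by the gap, the projection is a fixed continuous function of $M_t$.

Now apply Lemma~\ref{lem:green}(1) to $m^t$ and $D$. This gives $M_t=SH(m)S$, with $1/C\le m\le m^t$ and $I\preceq S\preceq CI$. Let $y$ be $S\phi$, normalized, and let $c=m/\theta$. Then $c\le\sqrt{\theta\theta'}$, so $c$ is subcritical. The kernel and the gap pass from $M_t$ to $H(m)$. The lemma also gives $y_u\ge m_{uv}y_v$. This shows that $h(m,y)\ge0$ and that \eqref{eq:log} applies to $y$. The computation consists of two geometrically convergent iterations, a bisection in $t$, and an eigenvector calculation with a fixed gap.
\end{proof}

\section{Averaging the weights}\label{sec:compare}

In this section we assume the hypotheses of Theorem~\ref{thm:compare}. Write $\Sigma(b)=\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)$. Then $H(b)$ is the identity plus the sum of the blocks $\Sigma(b_e)^{-1}-I$, each placed on the two ends of $e$. We write $x_e$ and $R_{ee}$ for restrictions to these two coordinates.

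\begin{lemma}\label{lem:tree}
There is $\gamma>0$ with the following property. On any subtree of $G_n$, and for any weights with $|b|\le c$, the Bethe Hessian of the subtree satisfies $H(b)\succeq\gamma I$. Its inverse has entries $b_{[u,v]}$, the product of the weights along the path from $u$ to $v$.
\end{lemma}

\begin{proof}
For $x=(b_{[u,v]})_v$, the messages pointing toward $u$ vanish, and \eqref{eq:messages} gives $H(b)x=\mathbf e_u$. The same holds for $tb$ with $t\in[0,1]$, so $H(b)\succ0$ by continuity.

Root the subtree, and put $(Lx)_v=\sum_{z\text{ child of }v}|b_{vz}|x_z$. The rows of $L^j$ have disjoint supports, so subcriticality gives $\|L^j\|^2\le C\rho^j$. Splitting each path at its highest vertex shows that $|H(b)^{-1}|\le(\sum_jL^j)^\tp(\sum_jL^j)$ entrywise. Hence $\|H(b)^{-1}\|\le C$.
\end{proof}

\begin{prop}\label{prop:step}
There is $\eta>0$, depending only on $\Delta$ and the subcriticality constants, with the following property. Let $a$ be deterministic, and let $a'$ have independent entries, with
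\[
|a|,|a'|\le c,\qquad\E a'=a,\qquad|a'_e-a_e|\le\eta.
\]
If $\cN(H(a)+W)\to0$, then $\cN(H(a')+W)\to0$ in probability.
\end{prop}

\begin{proof}
Put $M=H(a)+W$ and $F=(\gamma I-M)_+$, so that $F\succeq0$ and $M+F\succeq\gamma I$. Let $\mathcal B$ be the set of weights $b$ with $|b|\le c$ and $\|b-a\|_\infty\le\eta$. For small $\eta$, the matrices
\[
R_b\deq(H(b)+W+F)^{-1},\qquad b\in\mathcal B,
\]
satisfy $0\prec R_b\preceq(2/\gamma)I$. They form a tame family, and $F$ is tame as well.

\paragraph{The correction is small.}
We claim that $\|F\|_\F^2=o(n)$. By the Hoffman--Wielandt inequality, we may assume $W=0$ for this purpose. Approximate $(\gamma-x)_+^2$ within $\eps$ by a polynomial $p$ on $[-C,C]$. For all but $o(n)$ vertices $u$, the entry $p(H(a))_{uu}$ can be computed in a subtree. It is then at most $\eps$, by Lemma~\ref{lem:tree}. Hence $\tr F^2\le2\eps n+o(n)$, and the claim follows.

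\paragraph{Local entries.}
Fix $\ell\ge1$ and $b\in\mathcal B$. If the ball of radius $\ell+1$ around $u$ is a tree, let column $u$ of a matrix $J$ be $(b_{[u,v]}\mathbf 1_{\{\dist(u,v)\le\ell\}})_v$. Let the other columns be zero. Lemma~\ref{lem:tree}, applied to these balls, and subcriticality give
\[
\|H(b)J-I\|_\F^2\le C\rho^\ell n+o(n).
\]
Since $\|J\|$ is bounded for fixed $\ell$, also $\|(W+F)J\|_\F^2=o(n)$. Multiplying by $R_b$ gives $\|J-R_b\|_\F^2\le C\rho^\ell n+o(n)$. As $\ell$ is arbitrary,
\begin{equation}\label{eq:locallaw}
\sup_{b\in\mathcal B}\sum_{e\in E}\|(R_b)_{ee}-\Sigma(b_e)\|^2=o(n).
\end{equation}

\paragraph{There is no drift.}
Let $z$ belong to the flat family $\mathcal Z=F[-1,1]^n$, and put $g(b)=z^\tp R_bz$. Let $b^{e,\beta}$ be $b$ with its entry at $e$ replaced by $\beta$. With $R=R_b$ and $\Xi=\Sigma(\beta)^{-1}-\Sigma(b_e)^{-1}$, the Woodbury formula gives
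\[
g(b^{e,\beta})=g(b)-(Rz)_e^\tp(I+\Xi R_{ee})^{-1}\Xi\,(Rz)_e.
\]
For small $\eta$ the inverse here is uniformly bounded. If $R_{ee}$ is replaced by $\Sigma(b_e)$, the middle matrix becomes
\[
\Sigma(b_e)^{-1}-\Sigma(b_e)^{-1}\Sigma(\beta)\Sigma(b_e)^{-1},
\]
which is affine in $\beta$. If $\beta$ has the law of $a'_e$, we conclude that
\begin{equation}\label{eq:drift}
\big|\E_\beta\,g(b^{e,\beta})-g(b^{e,a_e})\big|\le C\|R_{ee}-\Sigma(b_e)\|\,\|(Rz)_e\|^2.
\end{equation}
The vectors $Rz$ form a flat family, and the norms $\|R_{ee}-\Sigma(b_e)\|$ are bounded. By \eqref{eq:locallaw}, the sum of \eqref{eq:drift} over $e$ is therefore $o(n)$, uniformly in $b$ and $z$.

Now let each entry of $b$ independently equal $a'_e$ with probability $t$, and $a_e$ otherwise. Then
\[
\frac d{dt}\E g(b)=\sum_e\E\big[\E_\beta\,g(b^{e,\beta})-g(b^{e,a_e})\big]=o(n).
\]
Hence $\E g(a')=g(a)+o(n)$, uniformly over $z\in\mathcal Z$.

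\paragraph{Concentration.}
Fix $\eps>0$. By tameness and flatness, $g(b)$ is uniformly within $\eps n$ of $\tilde z^\tp p(H(b)+N)\tilde z$. Here $p$ is a fixed polynomial, $N$ has bounded absolute row and column sums, and $\tilde z$ has bounded entries. Changing one weight changes this expression by at most a constant depending on $\eps$. The bounded differences inequality gives
\[
\mathbb P\big(|g(a')-\E g(a')|>3\eps n\big)\le2e^{-\kappa(\eps)n}.
\]
Only $o(n)$ eigenvalues of $F$ exceed $\eps$, so $\mathcal Z$ contains a $4\eps\sqrt n$-net of size $e^{o(n)}$. A union bound now gives
\begin{equation}\label{eq:uniform}
\sup_{z\in\mathcal Z}|z^\tp(R_{a'}-R_a)z|=o_{\mathbb P}(n).
\end{equation}

\paragraph{Removing the correction.}
For $x\in[-1,1]^n$, put $z=Fx$ and $x'=R_az$. Completing the square and using \eqref{eq:uniform},
\begin{align*}
x^\tp(H(a')+W)x=x^\tp R_{a'}^{-1}x-x^\tp Fx
&\ge2x^\tp z-z^\tp R_{a'}z-x^\tp Fx\\
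&=x^\tp Fx-z^\tp R_az-o_{\mathbb P}(n)\\
&=(x-x')^\tp F(x-x')+x'^\tp Mx'-o_{\mathbb P}(n).
\end{align*}
The vectors $x'$ form a flat family, so \eqref{eq:flatpos} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We may take $\eta\le1$. Given $w$, draw independent signs $\xi_{e,1},\xi_{e,2},\dots$ with mean $\eta w_e/2$, and put
\[
w_e^{(k)}\deq\E[w_e\mid\xi_{e,1},\dots,\xi_{e,k}].
\]
If the current conditional mean and variance of $w_e$ are $a$ and $v$, then observing $\xi$ changes the mean by $\xi\eta v/(2+\xi\eta a)$. This is at most $\eta$ in absolute value. Given the past, the increments are centered and independent across edges.

Proposition~\ref{prop:step} holds for every sequence of choices of $a$ and of the law of $a'$. For any $\eps_n\to0$, it therefore holds uniformly over choices with $\cN(H(a)+W)\le\eps_n$. We may thus apply it conditionally, starting from $w^{(0)}=\E w$. By induction, $\cN(H(w^{(k)})+W)\to0$ in probability for each fixed $k$.

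Comparison with the rescaled empirical mean of the signs gives $\E(w_e-w_e^{(k)})^2\le4/(\eta^2k)$. Hence
\[
\E\big|\cN(H(w)+W)-\cN(H(w^{(k)})+W)\big|\le\frac Cn\sum_e\E|w_e-w_e^{(k)}|\le\frac C{\eta\sqrt k}.
\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Vertex fields and the informative eigenvector}\label{sec:fields}

Fix $c$, $m$, and $y$ from Proposition~\ref{prop:weights}, and put $w=cZ$. Then $\E w=m$, and the observed matrix is
\[
H(cY)=\diag(\sigma)H(w)\diag(\sigma).
\]
Let $(B_wh)_{u\to v}=\sum_{z\ne v}w_{uz}h_{z\to u}$ be the weighted non-backtracking operator, and let $\bar h=h(m,y)$. Since $H(m)y=0$, \eqref{eq:messages} gives
\begin{equation}\label{eq:hbar}
y_u=\sum_{z\sim u}m_{uz}\bar h_{z\to u},\qquad\bar h=B_m\bar h.
\end{equation}
Following the construction in \cite{DM2}, define
\[
h^\ell\deq B_w^\ell\bar h,\qquad x^\ell_u\deq\sum_{z\sim u}w_{uz}h^\ell_{z\to u},\qquad V\deq\sum_{k\ge0}B_{c^2}^k(\bar h^2).
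\]
Reversing the walks and using subcriticality gives $\|B_{c^2}^k(\bar h^2)\|_1\le C\rho^kn$. In particular, $\|V\|_1\le Cn$. In this section $C$ does not depend on $\ell$.

\begin{lemma}\label{lem:field}
Fix $\ell$. If the ball of radius $\ell+1$ around $u$ is a tree, then $h^\ell_{u\to v}$ depends only on the noise in the first $\ell$ generations of the branch behind $u$, and
\[
\E h^\ell_{u\to v}=\bar h_{u\to v},\qquad\E(h^\ell_{u\to v})^2\le V_{u\to v}.
\]
The vectors $x^\ell$, over all values of the noise, form a flat family. With probability tending to one,
\begin{gather*}
\langle x^\ell,y\rangle=n+o(n),\qquad\|x^\ell\|^2=\E\|x^\ell\|^2+o(n)\le Cn,\\
\|H(w)x^\ell\|^2+\|h(w,x^\ell)-h^\ell\|^2\le C\rho^\ell n.
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:hbar}, $h^{k+1}-h^k=B_w^kB_{w-m}\bar h$. In a tree, this is a sum over paths of length $k+1$, in which the weight of the last edge is centered. Terms belonging to distinct paths, of equal or different lengths, are centered and orthogonal. This gives the mean and the second moment, together with
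\[
\E x_u^\ell=y_u,\qquad\E(h^{\ell+1}-h^\ell)_{u\to v}^2\le\big(B_{c^2}^{\ell+1}(\bar h^2)\big)_{u\to v}.
\]

For fixed $\ell$, the vectors $h^\ell$, $h^{\ell+1}$, and $x^\ell$ are images of $y$ under linear maps with bounded absolute row and column sums. They are therefore flat, and the $o(n)$ vertices near short cycles contribute $o(n)$ to their squared norms. After truncating $y$, the bounded differences inequality shows that $\langle x^\ell,y\rangle$, $\|x^\ell\|^2$, and $\|h^{\ell+1}-h^\ell\|^2$ are within $o_{\mathbb P}(n)$ of their means.

Finally, $x_u^\ell=h^{\ell+1}_{u\to v}+w_{uv}h^\ell_{v\to u}$. Comparison with \eqref{eq:messages} bounds both $\|h(w,x^\ell)-h^\ell\|$ and $\|H(w)x^\ell\|$ by $C\|h^{\ell+1}-h^\ell\|$.
\end{proof}

The algorithm finds this field through the program
\begin{equation}\label{eq:sdp}
\text{minimize }\langle H(cY),X\rangle\quad\text{subject to}\quad X\succeq0,\quad\tr X=n,\quad\max_uX_{uu}\le K.
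\end{equation}
Without its last constraint, this would compute the lowest eigenvector of $H(cY)$. Solve \eqref{eq:sdp} to additive error $1$, and let $\wh x$ be a top eigenvector of the solution. Scale it so that $\|\wh x\|^2=\E\|x^\ell\|^2$.

\begin{prop}\label{prop:eigenvector}
For every $\ell$ there are $K$ and $\eps'>0$ such that, with probability tending to one,
\[
\min_\pm\|\wh x\pm\diag(\sigma)x^\ell\|^2\le C\rho^{\ell/2}n.
\]
This holds simultaneously for all ways of flipping at most $\eps'n$ of the signs in \eqref{eq:sdp}.
\end{prop}

\begin{proof}
Conjugating by $\diag(\sigma)$, we may work with $H=H(w)$. Write $x=x^\ell$ and $W=yy^\tp/n$.

For a small constant $\zeta>0$, Lemma~\ref{lem:green}(2) gives $H-\zeta I=SH(c'Z)S$. Here $S=I+O(\zeta)$ and $c'=(1+O(\zeta))c$ are deterministic. Fix $\zeta$ so small that $c'$ is subcritical and
\[
H(\theta c')+S^{-1}WS^{-1}=H(m)+W+O(\zeta)\succeq0.
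\]
The matrix $S^{-1}WS^{-1}$ is tame and has bounded Frobenius norm. Theorem~\ref{thm:compare}, applied to the weights $c'Z$, then gives
\[
\cN(H-\zeta I+W)\xrightarrow{\mathbb P}0.
\]

Let $P$ be the orthogonal projection onto $x$. For $z\in[-1,1]^n$, put $z'=z-\frac{\langle z,y\rangle}{\langle x,y\rangle}x$. On the event in Lemma~\ref{lem:field}, these vectors form a flat family. They satisfy $Wz'=0$ and $\|z'\|\ge\|(I-P)z\|$. The bound on $\|Hx\|$ gives
\[
z^\tp Hz\ge z'^\tp Hz'-C\rho^{\ell/2}\|z\|^2\ge\zeta\|(I-P)z\|^2-C\rho^{\ell/2}\|z\|^2-o_{\mathbb P}(n).
\]
By \eqref{eq:flatpos}, for each fixed $K$, every feasible $X$ satisfies
\[
\langle H,X\rangle\ge\zeta\big(n-\langle P,X\rangle\big)-C\rho^{\ell/2}n-o_{\mathbb P}(n).
\]

For large $K$, truncating and normalizing $x$ gives a feasible matrix with value at most $C\rho^{\ell/2}n$. Flipping $\eps'n$ signs changes the value of any feasible matrix by at most $CK\eps'n$. If $\eps'\le\rho^{\ell/2}/K$, the computed solution therefore satisfies $\langle P,X\rangle\ge(1-C\rho^{\ell/2})n$. As $\tr X=n$, its top eigenvector has squared cosine at least $1-C\rho^{\ell/2}$ with $x$. Lemma~\ref{lem:field} matches the two norms.
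\end{proof}

\section{Optimal recovery}\label{sec:recovery}

\subsection{The algorithm}

Suppose first that $\nu$ is nontrivial with positive probability. Let $\operatorname{clip}(z)=\max(-1,\min(1,z))$. For each directed edge $e$, define
\[
\Phi_e(z)\deq\operatorname{clip}\Big(\frac{\bar h_ez}{1+V_e}\Big),\qquad
\beta_e\deq\E\,\Phi_e(h^\ell_e),\qquad
\beta^-_e\deq\frac{3\bar h_e^2}{4(1+V_e)}.
\]
Since $V_e\ge\bar h_e^2$, the odd function $\Phi_e$ is $1$-Lipschitz. The inequality $\operatorname{clip}(z)\ge z-z^2/4$ and Lemma~\ref{lem:field} give $\beta_e\ge\beta_e^-$ away from short cycles. Note that $\beta^-$ does not depend on $\ell$.

Given an accuracy $\eps_1>0$, the algorithm is as follows.
\begin{enumerate}
\item Compute $c$ and $y$. Find the smallest $R=R_n\ge1$ such that
\begin{equation}\label{eq:radius}
\frac1n\sum_u\Big((\cQ^R[1])_u(x^2)-(\cQ^R[\beta^-])_u(x^2)\Big)\le\eps_1.
\end{equation}
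\item Compute $\wh x$ from \eqref{eq:sdp}, and its messages $\wh h=h(cY,\wh x)$.
\item For each directed edge, independently draw a sign $\tau_e$ with mean $\Phi_e(\wh h_e)$.
\item Starting from $b_e=\beta_e\tau_e$, perform $R-1$ simultaneous rounds of the update
\[
b_{u\to v}\leftarrow\tanh\sum_{z\sim u,\,z\ne v}\artanh(\theta_{uz}Y_{uz}b_{z\to u}).
\]
Output $\wh m_u=\tanh\sum_{z\sim u}\artanh(\theta_{uz}Y_{uz}b_{z\to u})$.
\end{enumerate}
For bounded $\ell$ and $R$, each expectation used here is a sum of terms computable by enumeration in a bounded neighborhood. Inverse polynomial rounding errors change the estimates below by $o(1)$, and we ignore them.

\begin{prop}\label{prop:oracle}
The radii $R_n$ are bounded for large $n$. For suitable constants $\ell$, $K$, and $\eps'$, and all large $n$,
\begin{equation}\label{eq:oracle}
\E\min_\pm\|\wh m\pm M^{R_n}\|^2\le5\eps_1n,
\end{equation}
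even if $\eps'n$ of the input signs are flipped.
\end{prop}

\begin{proof}
Suppose $R_n\to\infty$ along a subsequence, allowing the value $\infty$. Mark $G_n$ with $(\theta,m,y,V)$. These marks are tight, so a further subsequence converges locally to a unimodular marking of $T$. In the limit, $\bar h\ge0$, $m\ge1/C$, and \eqref{eq:hbar} holds. Also $y_o>0$ almost surely, by the logarithmic bound in Proposition~\ref{prop:weights}.

The set $P=\{e:\bar h_e>0\}$ is therefore nonempty and satisfies the hypothesis of Lemma~\ref{lem:support}. Hence $\beta^-_e>0$ whenever $\nu_e\ne[0]$, and Theorem~\ref{thm:unique} gives $\cQ^k[\beta^-]\to\nu$. Each summand in \eqref{eq:radius} is a bounded continuous function of a marked ball. So \eqref{eq:radius} eventually holds along the subsequence for some fixed $R$, a contradiction. Thus $R_n\le R_*$, where $R_*$ does not depend on $\ell$.

Write $R=R_n$. Consider an ideal run with uncorrupted signs, in which $\wh h_{u\to v}$ is replaced by $\sigma_uh^\ell_{u\to v}$. Call its output $\tilde m$. In this run $\tau_{u\to v}=\sigma_u\xi_{u\to v}$, where $\xi_e$ is a sign with conditional mean $\Phi_e(h_e^\ell)$.

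Suppose the ball of radius $R+\ell+1$ around a vertex $z$ is a tree. Consider the inward edges $e$ whose tails are at distance $R$ from $z$. Their signs $\xi_e$ depend on disjoint outer branches. They are thus independent of each other, of $\sigma$, and of the noise within distance $R$, and they have means $\beta_e$. It follows that $\tilde m_z$ is the posterior mean of $\sigma_z$ given these $\tau_e$ and the observations within distance $R$. In particular, it has law $(\cQ^R[\beta])_z$ and is a conditional expectation of $M_z^R$. Hence
\[
\E(M_z^R-\tilde m_z)^2=(\cQ^R[1])_z(x^2)-(\cQ^R[\beta])_z(x^2).
\]
Since $\beta\ge\beta^-$ on the edges involved, \eqref{eq:radius} gives $\E\|M^R-\tilde m\|^2\le\eps_1n+o(n)$.

Steps 3 and 4 commute in law with a global change of sign. By Proposition~\ref{prop:eigenvector} and Lemma~\ref{lem:field}, we can couple the two runs so that, after such a change, the expected number of differing signs $\tau_e$ is at most $C(\rho^{\ell/4}+\eps')n+o(n)$. The outputs agree at every vertex farther than $R_*$ from all differing signs and all flipped edges. Taking $\ell$ large and then $\eps'$ small proves \eqref{eq:oracle}.
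\end{proof}

If $\nu$ is almost surely trivial, then $\sM=0$. In that case we output $\wh m=0$, and \eqref{eq:oracle} holds with $R_n$ a large constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $R$. The variable $M_u^R$ depends only on the labels and observations within distance $R$ of $u$. By (A1) and independence of distant balls,
\[
\tfrac1n\|M^R\|_1\to\E|M_o^R|,\qquad\tfrac1n\|M^R\|^2\to\E(M_o^R)^2
\]
in $L^2$. These limits decrease to $\E|\sM|$ and $\E\sM^2$ as $R\to\infty$.

If $\dist(u,v)>2R$, conditioning on the labels far from $u$, and then on those far from $v$, gives
\begin{equation}\label{eq:far}
\E[(\sigma_u-M_u^R)(\sigma_v-M_v^R)\mid Y]=0,\qquad\E[\sigma_u\sigma_v\mid Y]=\E[M_u^RM_v^R\mid Y].
\end{equation}

By the first identity, $\E\langle\wh\sigma,\sigma-M^R\rangle^2=O(n)$ uniformly over estimators $\wh\sigma$, including randomized ones. Hence $\E\ov(\sigma,\wh\sigma)\le\E|M_o^R|+o(1)$, and letting $R\to\infty$ gives the upper bound $\E|\sM|$. For $\wh\sigma=\sgn\wh m$, with $\sgn0=1$, we have
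\[
|\langle\wh\sigma,M^{R_n}\rangle|\ge\|M^{R_n}\|_1-2\min_\pm\|\wh m\pm M^{R_n}\|_1.
\]
Since $R_n$ is bounded, \eqref{eq:oracle} gives $\E\ov(\sigma,\wh\sigma)\ge\E|\sM|-C\sqrt{\eps_1}-o(1)$.

Next put $N=M^{R_n}(M^{R_n})^\tp$ and $\Pi=\E[\sigma\sigma^\tp\mid Y]$. By \eqref{eq:oracle}, $\E\|N-\wh m\wh m^\tp\|_\F^2\le C\eps_1n^2$. Without corruptions, $\wh m$ is a function of $Y$ and of independent randomness. Jensen's inequality and the second identity in \eqref{eq:far} then give
\[
\E\|\Pi-\wh m\wh m^\tp\|_\F^2\le C\eps_1n^2,\qquad\text{and hence}\qquad\E\|\Pi-N\|_\F^2\le C\eps_1n^2.
\]
The last bound and \eqref{eq:oracle} also cover the corrupted case. The constants here are absolute, so choosing $\eps_1$ small proves \eqref{eq:main}.

Finally, \eqref{eq:far} and Jensen's inequality, with $R\to\infty$, give $\limsup n^{-2}\E\|\Pi\|_\F^2\le(\E\sM^2)^2$. The bound on $\Pi-N$, with $\eps_1\to0$, gives the matching lower bound. The formula for the error follows from $\E\|\sigma\sigma^\tp-\Pi\|_\F^2=n^2-\E\|\Pi\|_\F^2$.
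\end{proof}

\subsection{The mutual information}

We integrate over the density of revealed labels, as in \cite{ACGP}. The boundary conditions are compared by scaling, as in \cite{YP}, with an estimate that is uniform over all trees.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Reveal the labels at independent uniform times in $[0,1]$, and let $U_\eta$ be the set revealed by time $\eta$. The chain rule for the conditional entropy of $\sigma$ given $Y$ yields
\[
I(\sigma;Y)=\int_0^1\sum_u\E\,\iota\big(\E[\sigma_u\mid Y,U_\eta,\sigma_{U_\eta\setminus\{u\}}]\big)\,d\eta.
\]

Fix $\eta\in(0,1)$, and let $\cQ_\eta\mu$ be the mixture $(1-\eta)\cQ\mu+\eta[1]$. We claim that
\begin{equation}\label{eq:survey}
\mu\succeq\lambda\circ\mu'\quad\Longrightarrow\quad\cQ_\eta\mu\succeq\lambda'\circ\cQ_\eta\mu',\qquad\lambda'\deq\eta+(1-\eta)\lambda.
\end{equation}
Indeed, Lemma~\ref{lem:stringy} gives $\cQ\mu\succeq\lambda\circ\cQ\mu'$. For even convex $\phi$ and $|x|\le1$,
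\[
(1-\eta)\big(\phi(\lambda'x)-\phi(\lambda x)\big)\le(1-\eta)(\lambda'-\lambda)\phi'(\lambda')=\eta(1-\lambda')\phi'(\lambda')\le\eta\big(\phi(1)-\phi(\lambda')\big).
\]
Integrating against $\cQ\mu'$ proves \eqref{eq:survey}.

Suppose the ball of radius $k+1$ around $u$ is a tree. The channel of $\sigma_u$ then lies between $a=(\cQ\cQ_\eta^k[0])_u$ and $a'=(\cQ\cQ_\eta^k[1])_u$. Iterating \eqref{eq:survey} from $\lambda=0$, and using Lemma~\ref{lem:stringy} once more, gives
\[
\big(1-(1-\eta)^k\big)\circ a'\preceq a\preceq a'.
\]
As $\iota$ is even, convex, and uniformly continuous, $a'(\iota)-a(\iota)\to0$ as $k\to\infty$, uniformly in the tree. The same bounds hold for $\sM_\eta$ on $T$. By (A1), the integrand divided by $n$ therefore converges to $\E\,\iota(\sM_\eta)$. Dominated convergence completes the proof.
\end{proof}

\end{document}
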